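# Detecting the Direction of Quantized Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal autoregressive process reveals the direction of time unless its noise is Gaussian. We ask whether this remains true when we only observe on which side of a threshold each value lies. For AR(1) processes with a positive coefficient, a noise density and an exponential moment, we give a complete answer. One bit per sample identifies the direction, with all parameters unknown, except in three cases: Gaussian processes, a renewal family, and processes whose marginal law is that of a geometrically weighted sum of two-sided exponential variables. Laplace noise, a standard test case for non-Gaussian methods, is among the exceptions. We also determine the resolution at which the non-Gaussian exceptions disappear: four levels always suffice, and three do not.

## 1. Introduction

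Causal inference from observational data often rests on an asymmetry between models: a simple model fits in one direction, and none of the same kind fits in the other. Peters et al. (2009) applied this principle to time. They showed that a causal ARMA process with a non-vanishing AR part is also a causal ARMA process backwards only if it is Gaussian.

Related theorems on reversibility in distribution go back to Weiss (1975) and Breidt & Davis (1992). Multivariate versions are due to Chan et al. (2006) and Bauer et al. (2016). All of them concern the exact values of the process and use the linear relations among these values. A quantizer destroys those relations. It may also destroy the asymmetry itself, and then no method can find the direction.

In our main theorem we determine exactly when this happens for an AR(1) process observed through one threshold. The competing backward model may have a different coefficient, noise law and threshold. Outside three explicit families, no such model reproduces the reversed binary series. For AR(1) processes this strengthens the known theorems, since it reaches their conclusion from far less information. A second theorem shows that with two bits per sample only the Gaussian exception remains.

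Clipped series have long been used to estimate Gaussian models (Kedem, 1980). The closest work on the non-Gaussian case computes passage times of AR(1) processes using the lack of memory of exponential overshoots (Larralde, 2004; Christensen, 2012). We use this idea too, and it accounts for the simplest exceptions. The loss of irreversibility under coarse observation is also studied in physics (Martínez et al., 2019; Cheng et al., 2026). We are not aware of an earlier classification of the kind given here.

Section 2 introduces the model and derives an identity that every backward model must satisfy. Section 3 proves the two theorems, with three lemmas whose proofs are deferred to the appendices. Section 4 applies them to common noise distributions.

## 2. Method

### 2.1. Model

We call a stationary causal process

$$X_t=\phi X_{t-1}+\epsilon_t,\qquad t\in\mathbb Z,$$

*regular* if $0<\phi<1$ and the iid noise has a density and satisfies $\mathbf E e^{\delta|\epsilon_t|}<\infty$ for some $\delta>0$. The noise need not have mean zero. We write $\pi$ for the law of $X_0$ and for its density, which is smooth by Lemma 1 below. Let

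$$m(w)=\mathbf E e^{wX_0}=\sum_{k\ge0} m_kw^k .$$

The noise has moment generating function $m(w)/m(\phi w)$, so $\phi$ and $\pi$ determine the process.

Given thresholds $a_1<\dots<a_J$ with $\pi(a_j)>0$, the *record* of $X$ is $Y_t=\#\{j:a_j<X_t\}$. We call the record

- *time-reversible* if $(Y_{-t})$ has the law of a record of some regular process $\tilde X$;
- *time-symmetric* if $(Y_{-t})$ has the law of $(Y_t)$.

The first notion is the analogue of that of Peters et al. (2009): the direction is identifiable exactly when the record is not time-reversible. Quantities belonging to $\tilde X$ carry a tilde. After translations we may assume $a_1=\tilde a_1=0$.

Let $Pf(x)=\mathbf Ef(\phi x+\epsilon_0)$, and let $S$ be multiplication by $1_{\{x>0\}}$. Operators act on measures from the right. For $J=1$, the law of the record is determined by the probabilities

$$\mathbf P(Y_0=Y_{n_1}=\dots=Y_{n_1+\dots+n_r}=1)=\pi SP^{n_1}S\cdots P^{n_r}S1. \tag{1}$$

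Time-symmetry means that these are invariant under reversal of $(n_1,\dots,n_r)$.

Define the Appell polynomials $r_k$ and the functionals $\ell_k$ by

$$\sum_{k\ge0} r_k(x)w^k=\frac{e^{wx}}{m(w)},\qquad \ell_k(f)=(-1)^k\int f\,\pi^{(k)}.$$

**Lemma 1** *For a regular process, $\pi$ is smooth, and it and all its derivatives decay exponentially. If a signed measure $\mu$ has a bounded, exponentially decaying density and $f$ is measurable with polynomial growth, then for every $K$,*

$$\mu P^nf=\sum_{k=0}^K\phi^{nk}\mu(r_k)\,\ell_k(f)+o(\phi^{nK})\qquad(n\to\infty).$$

The proof is in Appendix C. In particular, $m$ decays faster than every power along the imaginary axis. We refer to this as *rapid decay*.

### 2.2. Comparing the Two Directions

For a function $F$ of finitely many symbols, put

$$\mu_F(f)=\mathbf E[F(Y_0,Y_{-1},\dots)f(X_0)],\qquad g_F(x)=\mathbf E[F(Y_0,Y_1,\dots)\mid X_0=x].$$

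We split the moments of $\pi$ at the threshold. For $k\ge0$ define

$$z_k=(z_k^+,z_k^-)=\frac1{k!}\Big(\int_0^\infty x^k\pi,\ \int_{-\infty}^0x^k\pi\Big),\qquad z_{-k-1}=(-1)^k\pi^{(k)}(0)\,(1,-1).$$

With $m_k=0$ for $k<0$, we have $m_k=z_k^++z_k^-$ for all integers $k$. Integration by parts gives

$$\ell_i(Sx^b/b!)=z^+_{b-i},\qquad \ell_i((1-S)x^b/b!)=z^-_{b-i}. \tag{2}$$

**Lemma 2** *If the record is time-reversible, then $\tilde\phi=\phi$, and there are numbers $d_k$ with $d_0=1$ such that*

$$\mu_F(r_k)=d_k\,\tilde\ell_k(\tilde g_F)\qquad\text{for all }F\text{ and }k, \tag{3}$$

$$\sum_{i\ge0}d_i\det(\tilde z_{a-i},z_{b-i})=0\qquad\text{for all integers }a,b\ge0. \tag{4}$$

The sum in (4) is finite, because vectors with negative indices are parallel.

**Proof.** Computing $\mathbf E[F(Y_0,Y_{-1},\dots)G(Y_n,Y_{n+1},\dots)]$ in both models gives

$$\mu_FP^ng_G=\tilde\mu_G\tilde P^n\tilde g_F .$$

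Take $F=G=1_{\{y_0\ge1\}}$. By Lemma 1, the left side minus its limit is asymptotic to $\phi^n\pi(0)\operatorname{cov}(X_0,1_{\{X_0>0\}})$, with a positive constant. The same holds on the right, so $\tilde\phi=\phi$. Comparing expansions for general $F,G$ now yields

$$\mu_F(r_k)\,\ell_k(g_G)=\tilde\mu_G(\tilde r_k)\,\tilde\ell_k(\tilde g_F). \tag{5}$$

Let $N_{ij}=\ell_i(Sr_j)$ and $F_n(y_0,y_1,\dots)=1_{\{y_0\ge1\}}F(y_n,y_{n+1},\dots)$. Then $\mu_{F_n}=\mu_FP^nS$ and $g_{F_n}=SP^ng_F$. Lemma 1 gives the asymptotic expansions

$$\mu_{F_n}(r_j)\sim\sum_i\phi^{ni}\mu_F(r_i)N_{ij},\qquad \ell_j(g_{F_n})\sim\sum_i\phi^{ni}N_{ji}\,\ell_i(g_F). \tag{6}$$

For every $k$, some $G$ has $\ell_k(g_G)\ne0$. For $k=0$, take $G=1$. For $k\ge1$, (2) gives $\ell_k(Sx^{k-1})=(k-1)!\,\pi(0)\neq0$, so $N_{ki}\ne0$ for some $i<k$. The claim follows by induction from the second expansion in (6). It holds for $\tilde X$ as well.

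Choosing such a $G$ in (5) proves (3). Next apply (3) to $F_n$, where $\tilde\ell_i(\tilde g_F)\ne0$, and compare the coefficients of $\phi^{ni}$. This gives $d_iN_{ij}=d_j\tilde N_{ji}$. Multiply by $\tilde m_{a-i}m_{b-j}$ and sum over $i,j$. Since $x^b/b!=\sum_jm_{b-j}r_j(x)$, we obtain from (2)

$$\sum_id_i\,\tilde m_{a-i}\,z^+_{b-i}=\sum_jd_j\,\tilde z^+_{a-j}\,m_{b-j},$$

which is (4). □

## 3. Time Identifiability

Throughout, $Z$ is a standard exponential variable independent of everything else. A variable $L$ is *two-sided exponential* if it equals $\alpha Z$ with probability $p$ and $-\beta Z$ otherwise, where $\alpha,\beta>0$ and $0<p<1$. Equivalently,

$$\lambda(w):=\mathbf Ee^{wL}=\frac{1-cw}{(1-\alpha w)(1+\beta w)},\qquad -\beta<c<\alpha,$$

with $c=(1-p)\alpha-p\beta$.

**Theorem 1** *Let $X$ be regular with $\pi(0)>0$. The record $Y_t=1_{\{X_t>0\}}$ is time-reversible if and only if one of the following holds:*

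*(i) $X$ is Gaussian.*

*(ii) Possibly after replacing $X$ by $-X$, there is an $\alpha>0$ such that the density of $\phi\alpha Z+\epsilon_0$ is proportional to $e^{-x/\alpha}$ on $(0,\infty)$.*

*(iii) $X_0$ has the law of $\sum_{k\ge0}q^kL_k$ for some $0<q<1$ and iid two-sided exponential $L_k$.*

*In each case the record is time-symmetric.*

Note that $q$ need not be related to $\phi$. With the notation $(x)_\infty=\prod_{j\ge0}(1-xq^j)$, condition (iii) reads

$$m(w)=\frac{(cw)_\infty}{(\alpha w)_\infty(-\beta w)_\infty}. \tag{7}$$

**Proof.** The *only if* part requires solving (4), which is done in Appendix A. We begin with sufficiency.

$\Leftarrow$: In case (i), $X$ itself is reversible in distribution.

In case (ii), let $e$ be the law of $\alpha Z$. Let $\mathcal M$ consist of the finite measures whose restriction to $(0,\infty)$ is a multiple of $e$. By assumption $eP\in\mathcal M$. If $h$ is the density of $eP$, the noise has density $h+\phi\alpha h'$, so its law is in $\mathcal M$. Hence $\delta_xP\in\mathcal M$ for every $x\le0$.

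It follows that $\mathcal MP\subset\mathcal M$ and that $\pi=\lim\delta_0P^n\in\mathcal M$. Thus $eP^nS=u_ne$ for some numbers $u_n$. The probability (1) equals $\pi(S1)\,u_{n_1}\cdots u_{n_r}$, which is symmetric.

In case (iii), suppose first that $c=0$. Let $V$ take the values $v=\alpha q^k$ and $v=-\beta q^k$, $k\ge0$, with probabilities proportional to $|v|(qv/\alpha)_\infty(-qv/\beta)_\infty$. This is the orthogonality measure of Al-Salam & Carlitz (1965). The integral of Andrews & Askey (1981) states that, for small $z$ and $w$,

$$\mathbf E\frac1{(zV)_\infty(wV)_\infty}=(-\alpha\beta zw)_\infty\, m(z)\,m(w). \tag{8}$$

We now use a multiplicative intertwining, in the spirit of Carmona et al. (1998). Let $\Lambda,\Lambda'$ be copies of $\sum_kq^kZ_k$, with iid standard exponential $Z_k$, independent of each other and of $V$. The pair $(U,U')=(V\Lambda,V\Lambda')$ has moment generating function (8), and both marginals are $\pi$. Put

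$$\langle f,g\rangle=\mathbf Ef(U)g(U').$$

The operator $S$ is symmetric for this form, because $U$ and $U'$ have the same sign. So is $P$, because $(\phi U+\epsilon_0,U')$ and $(U,\phi U'+\epsilon_0)$ both have moment generating function $(-\alpha\beta\phi zw)_\infty m(z)m(w)$. Moving the operators in $\langle SP^{n_1}\cdots P^{n_r}S1,1\rangle$ to the other side reverses their order in (1).

The case $c\ne0$ is Lemma 4 in Appendix B.

$\Rightarrow$: By Lemma 2 and Lemma 3 (Appendix A), we can rescale $\tilde X$ so that it has the law of $X$. Lemma 3 also shows that (i) or (iii) holds, or that $\pi$ is exponential on one side of $0$. It remains to derive (ii) in the last case.

Apply (3) with $\tilde X=X$. If $\pi$ is proportional to $e^{-sx}$ on a half-line and $g_F$ vanishes off that half-line, then

$$\mu_F(r_k)=d_ks^k\ell_0(g_F)=d_ks^k\mu_F(1).$$

The measures $\mu_F$ are determined by their moments. Therefore

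$$\text{all }\mu_F\text{ with }g_F\text{ supported in the half-line are multiples of one measure.} \tag{9}$$

After a reflection, the half-line is $(0,\infty)$ and $s=1/\alpha$. Taking $F=y_0$ and $F=y_0y_1$ shows that $\pi SPS$ is a multiple of $\pi S$. This is (ii). □

**Theorem 2** *A record of a regular process with at least three thresholds is time-reversible if and only if the process is Gaussian. For every $\phi\in(0,1)$, some non-Gaussian regular process has a time-symmetric record with two thresholds.*

**Proof.** We first give the example. Let $\epsilon_t$ be the sum of two independent variables. One is uniform on $[\phi-1,1-\phi]$. The other is zero with probability $\phi^2$ and standard Laplace otherwise, so its moment generating function is $(1-\phi^2w^2)/(1-w^2)$. Use the thresholds $\pm1$.

Then $X_0$ is a variable in $[-1,1]$ plus an independent mixture of $Z$ and $-Z$. The same holds for $X_n$ when the chain starts from the law of $\pm(1+Z)$, since

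$$\frac{1}{1\mp\phi^nw}\cdot\frac{1-\phi^{2n}w^2}{1-w^2}=\frac{1\pm\phi^nw}{1-w^2}.$$

Conditioned to lie beyond a threshold, any such variable has the law of $\pm(1+Z)$ again. The noise is symmetric, so there is a function $u$ such that, for signs $s_j$ and times $t_0<\dots<t_r$,

$$\mathbf P(s_jX_{t_j}>1\text{ for all }j)=\mathbf P(X_0>1)\prod_{j=1}^ru(s_{j-1}s_j,\ t_j-t_{j-1}).$$

These probabilities determine the law of the record and are invariant under reversal.

Gaussian records are time-symmetric. Conversely, suppose that a non-Gaussian $X$ has a time-reversible record with thresholds $a_1<a_2<a_3$, ignoring any others. By Theorem 1, each $X-a_j$ is of type (ii) or (iii). As before, we may assume that $\tilde X$ has the law of $X$. The thresholds then agree, being the same quantiles of $\pi$, and (9) applies.

By (9), a half-line on which $\pi$ is exponential cannot contain two cells of the quantizer. Hence $X-a_2$ is of type (iii), and $m$ has infinitely many poles by (7).

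Also by (7), $e^{-a_2w}m(w)$ is a quotient of entire functions of order zero. This cannot hold for a second threshold, so $X-a_1$ and $X-a_3$ are of type (ii). Thus $\pi$ is exponential on $(-\infty,a_1)$ and on $(a_3,\infty)$. But then $m$ has only two poles, a contradiction. □

## 4. Examples

**Symmetric Noise.** Suppose that the noise is symmetric and that we observe the sign of $X_t$. Case (ii) cannot occur, since $\pi$ would be a Laplace density, which is not smooth. In case (iii), $\lambda(w)=m(w)/m(qw)$ is even, so $\alpha=\beta$ and $c=0$. The direction is therefore lost exactly when the noise is Gaussian or

$$\mathbf Ee^{iu\epsilon_0}=\prod_{k\ge0}\frac{1+\phi^2\alpha^2q^{2k}u^2}{1+\alpha^2q^{2k}u^2},\qquad \alpha>0,\ 0<q<1.$$

Every choice of parameters occurs. The $k$th factor belongs to a variable that is zero with probability $\phi^2$ and Laplace with scale $\alpha q^k$ otherwise, and the infinite sum has a density. For $q=\phi$ the product telescopes to Laplace noise. As $q\to1$ with fixed variance, it tends to Gaussian noise.

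**Laplace Noise.** Here $m$ has infinitely many poles on both sides of the origin, so (ii) fails at every threshold. As in the proof of Theorem 2, (iii) holds at only one threshold. Thus the signs carry no information about the direction, but every other threshold identifies it.

**Light Tails.** In cases (ii) and (iii), $m$ has a pole. If non-Gaussian noise has an everywhere finite moment generating function, then $m$ is entire, and every admissible threshold identifies the direction. This covers two families simulated by Peters et al. (2009): uniform noise, and signed powers of a normal variable with exponent in $(0,2)\setminus\{1\}$.

**The Renewal Family.** Case (ii) is infinite-dimensional. Take the noise of Gaver & Lewis (1980), which is zero with probability $\phi$ and $\alpha Z$ otherwise. Adding any independent negative variable with a density and an exponential moment gives a noise satisfying (ii).

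## 5. Discussion and Future Work

We have determined when the direction of a regular AR(1) process survives clipping. Non-Gaussianity is not enough, but the exceptions can be listed, and two bits per sample remove all but the Gaussian one. Moreover, a one-bit record that differs in law from its reversal never has a backward model.

These are population results. They give no sample sizes, and the two directions should be hard to separate near the exceptional families. We have not treated negative coefficients, higher orders or noise without an exponential moment. Cauchy noise in particular needs a different argument, since ours is based on moments.

## A. Characterizing the Exceptional Distributions

We use the following theorem of Fuchs (1946). *If $0<k_1<k_2<\cdots$ have gaps bounded away from zero, then the functions $x^{k_j}e^{-x}$ are complete in $L^2(0,\infty)$ if and only if*

$$\int_1^\infty r^{-2}\exp\Big(2\sum_{k_j<r}1/k_j\Big)\,dr=\infty .$$

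The condition holds whenever $k_j\le 2j+O(1)$.

**Lemma 3** *Let $\pi,\tilde\pi$ be marginals of regular processes, positive at $0$, that satisfy (4) with $d_0=1$. Then $\tilde\pi$ is a rescaling of $\pi$. Moreover, $\pi$ is Gaussian, or exponential on one side of $0$, or of the form (iii).*

**Proof.** Let $W_k=\det(z_{k-1},z_k)$. For $k\ge-1$ we have $z_k^+>0$ and $(-1)^kz_k^->0$. Hence $(-1)^kW_k>0$ for $k\ge0$, while $W_k=0$ for $k<0$.

Taking $a=b$ in (4) shows inductively that $\tilde z_k=s_kz_k$ for $k\geq-1$, where $s_k>0$ and $s_0=1$. Taking $a-b=\pm1$ shows that both $s_{k-1}W_k$ and $s_kW_k$ solve

$$\sum_{i=0}^kd_iy_{k-i}=0\qquad(k\ge1).$$

The solution is unique up to a factor, so $s_k=s^k$ for some $s>0$. Thus $\tilde X_0$ and $sX_0$ have the same moments, and hence the same law. Replacing $d_i$ by $d_is^{-i}$, we may drop the tildes in (4).

Put $D^{(h)}_k=\det(z_{k-h},z_k)$. Equation (4) says that $(\sum d_ix^i)(\sum D^{(h)}_kx^k)$ is a polynomial of degree less than $h$. For $h=1$ it is the nonzero constant $W_0$. Hence there are constants with

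$$D^{(2)}_k=c_0W_k+c_1W_{k-1},\qquad D^{(3)}_k=b_0W_k+b_1W_{k-1}+b_2W_{k-2}.$$

Any sequence of vectors in the plane satisfies

$$W_{k-1}z_k-D^{(2)}_kz_{k-1}+W_kz_{k-2}=0,\qquad D^{(2)}_{k-1}D^{(2)}_k=W_{k-2}W_k+W_{k-1}D^{(3)}_k .$$

Set $t_k=-W_{k-1}/W_k$, so that $t_0=0$ and $t_k>0$ for $k\ge1$. Dividing the two identities by $W_k$ and $W_{k-1}W_k$ gives, for $k\ge1$,

$$t_k(z_k-c_1z_{k-1})=z_{k-2}-c_0z_{k-1}, \tag{10}$$

$$t_k(B+\Gamma t_{k-1})=A+\Delta t_{k-1}. \tag{11}$$

Here $A=c_0^2-b_0$, $B=c_0c_1-b_1$, $\Gamma=b_2-c_1^2$ and $\Delta=1-c_0c_1$.

*Case 1: $\Delta=0$.* By (10), the vectors $z_k-c_1z_{k-1}$, $k\ge0$, are parallel. Reflection changes the sign of $c_1$, so assume $c_1>0$. Their second coordinates are then nonzero. Hence $z_k^+-\gamma z_k^-=Cc_1^k$ for some constants $\gamma,C$.

The function $\pi1_{\{x>0\}}-\gamma\pi1_{\{x<0\}}$ therefore has the moments of a multiple of $e^{-x/c_1}1_{\{x>0\}}$. Both decay exponentially, so they coincide.

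*Case 2: $\Delta\neq0$ and $B\Delta=A\Gamma$.* Now (11) factors as

$$(\Gamma t_k-\Delta)(A+\Delta t_{k-1})=0 .$$

As $(t_k)$ is not constant, $\Gamma\ne0$. Put $t=\Delta/\Gamma$. If $t\ne-A/\Delta$, then $t_k=t$ for all large $k$. If $t=-A/\Delta$, then at least one of any two consecutive $t_k$ equals $t$.

Whenever $t_k=t$, equations (2) and (10) show that the function

$$\psi=t(\pi+c_1\pi')-\pi''-c_0\pi'$$

is orthogonal to $x^k$ on each half-line. Since $\psi$ decays exponentially, Fuchs' theorem applies after rescaling and gives $\psi=0$. Taking Fourier transforms shows that this is impossible.

*Case 3: $B\Delta\ne A\Gamma$.* Then $(t_k)$ is the orbit of $0$ under a real Möbius map. By positivity, the orbit is neither periodic nor dense in the projective line. So the map is conjugate to $t\mapsto t+1$, or to $t\mapsto qt$ with $q$ real and $0<|q|<1$. Accordingly,

$$t_k=\frac{k}{\gamma_0+\gamma_1k}\qquad\text{or}\qquad t_k=\frac{1-q^k}{\gamma_0+\gamma_1q^k}.$$

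In either case we clear the denominator in (10), multiply by $w^k$ and sum over $k\geq1$. The resulting identities extend analytically to a strip around the imaginary axis.

In the first case, adding the two coordinates gives

$$(\chi m)'=\gamma_0(w-c_0)m,\qquad \chi(w)=1-c_1w-\gamma_1(w^2-c_0w).$$

If $\chi$ is not constant, then $m'/m$ is a real constant plus $O(1/w)$. This gives $\frac{d}{du}\log|m(iu)|=O(1/u)$, contradicting rapid decay. So $\chi=1$, $\log m$ is quadratic, and $\pi$ is Gaussian.

In the second case, let $m_\pm(w)=\mathbf E[e^{wX_0};\pm X_0>0]$. We obtain

$$\chi_0(w)m_\pm(w)=\chi_1(w)m_\pm(qw)\pm\kappa w,\qquad \kappa=(1-q)\pi(0)/t_1>0, \tag{12}$$

where

$$\chi_0=1-c_1w-\gamma_0(w^2-c_0w),\qquad \chi_1=1-c_1qw+\gamma_1(q^2w^2-c_0qw).$$

In particular, $\chi_0(w)m(w)=\chi_1(w)m(qw)$. If $\gamma_1\ne0$, then $|\chi_1/\chi_0|\ge\eta>0$ far out on the imaginary axis. Hence $|m(iuq^{-k})|\ge\eta^k|m(iu)|$ for large $u$. Choosing $u$ with $m(iu)\ne0$ contradicts rapid decay.

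Thus $\gamma_1=0$, and $\gamma_0>0$ because $t_1>0$. We can therefore write $\chi_0=(1-\alpha w)(1+\beta w)$ with $\alpha,\beta>0$, and $\chi_1=1-cw$.

The function $m_+$ is bounded and analytic on the left half-plane, and $m_-$ on the right. If $q<0$, the two sides of (12) are analytic, with polynomial growth, on opposite half-planes. Liouville's theorem then makes $m_\pm$ rational, again contradicting rapid decay. So $q>0$.

Finally, evaluate (12) for $m_+$ at $w=-1/\beta$ and for $m_-$ at $w=1/\alpha$:

$$(1+c/\beta)\,m_+(-q/\beta)=\kappa/\beta,\qquad (1-c/\alpha)\,m_-(q/\alpha)=\kappa/\alpha .$$

Hence $-\beta<c<\alpha$. Iterating $m(w)=\lambda(w)m(qw)$ gives (iii). □

## B. Symmetry of the Remaining Family

**Lemma 4** *If a regular process satisfies (iii) with $c\ne0$, then the record $1_{\{X_t>0\}}$ is time-symmetric.*

**Proof.** After reflecting and rescaling, $\alpha=1$ and $-\beta<c<0$. We construct a bounded symmetric matrix that takes the place of the form $\langle\cdot,\cdot\rangle$.

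Let $Qf(x)=\mathbf Ef(qx+L)$. Then $\pi Q=\pi$. Also $PQ=QP$, since both are autoregressive kernels with coefficient $\phi q$ and invariant law $\pi$. Let $e_l$ be the law of $q^lZ$, and $e_-$ that of $-\beta Z$. The probabilities of crossing zero in one step of $Q$ are

$$h_+(x)=(1-p)e^{-qx/\beta}1_{\{x>0\}},\qquad h_-(x)=pe^{qx}1_{\{x\le0\}}.$$

By stationarity, $\pi(h_+)=\pi(h_-)=:\omega>0$.

*Step 1: a symmetry of crossings.* Write $R=P^nQ^k$ as $Rf(x)=\mathbf Ef(\rho x+\xi)$, and put $u(a)=\mathbf P(aZ+\xi>0)$. For an independent copy $Z'$ of $Z$, partial fractions give

$$\mathbf P(aZ+a'Z'+\xi>0)=\frac{a'u(a')-au(a)}{a'-a}.$$

Consequently,

$$e_0Rh_-=p\,\frac{u(1/q)-u(\rho)}{1-\rho q},\qquad e_-Rh_+=(1-p)\,\frac{u(-\rho\beta)-u(-\beta/q)}{1-\rho q}.$$

Their difference, multiplied by $1-\rho q$, is $\mathbf P(L+q\xi>0)-\mathbf P(\rho L+\xi>0)$. This vanishes because $RQ=QR$.

Let $\mathcal T$ be the linear span of the pairs $(e_0Q^k,Q^kh_+)$ and $(e_-Q^k,Q^kh_-)$, $k\ge0$. For $(\mu,f),(\mu',f')\in\mathcal T$ and $n\ge0$, it follows that

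$$\mu P^nf'=\mu'P^nf,\qquad \pi(f)=\omega\,\mu(1). \tag{13}$$

*Step 2: the matrix.* Suppose that $(\mu,f)\in\mathcal T$ and both are supported in $(0,\infty)$. Lack of memory gives

$$\mu Q(1-S)=\mu(h_+)e_-,\qquad (1-S)Qf=e_0(f)h_- .$$

The two coefficients agree by (13), so $(\mu QS,SQf)\in\mathcal T$. By partial fractions,

$$e_lQS=\sigma_le_{l+1}+\tau_le_0,\qquad \sigma_l=\lambda(q^{-l-1}),\quad \tau_l=\frac p{1-q^{l+1}}.$$

Since $c<0$, the ratio $|\sigma_l|/q^l$ is bounded above and away from zero. Define $f_0=h_+$ and $f_{l+1}=(SQf_l-\tau_lf_0)/\sigma_l$. Then $(e_l,f_l)\in\mathcal T$, so the matrix $H_{kl}=e_k(f_l)$ is symmetric.

Computing $e_kQf_l$ in two ways gives

$$\sigma_kH_{k+1,l}=\sigma_lH_{k,l+1}+\tau_lH_{k0}-\tau_kH_{0l}.$$

Here $H_{k0}=(1-p)/(1+q^{k+1}/\beta)$, so the last two terms together are $O(q^k)$ for $k\le l$. Thus, for some $C\geq1$,

$$|H_{k+1,l}|\le C\big(q^{l-k}|H_{k,l+1}|+1\big)\qquad(k\le l).$$

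Iterating down to row zero and using symmetry bounds every entry of $H$ by $\sum_{j\ge0}C^{j+1}q^{j(j-1)}<\infty$.

*Step 3: expansion in exponentials.* Fix $n\ge1$ and let $\rho=\phi^n$. The transform of $e_lP^n$ is

$$G_l(w)=\frac{(\rho w)_\infty}{(1-\rho q^lw)(w)_\infty}\cdot\prod_{j\ge0}\frac{(1-cq^jw)(1+\beta\rho q^jw)}{(1+\beta q^jw)(1-c\rho q^jw)}.$$

On $\operatorname{Re}w\ge0$, the product over $j$ is analytic and bounded, since its terms are $1+O(\min\{|q^jw|,|q^jw|^{-1}\})$.

The first factor has at most simple poles, at the points $q^{-k}$, $k\ge0$. Its modulus is at most $(-\rho|w|)_\infty/|(w)_\infty|$. Comparing numerator and denominator factor by factor bounds this by $C\rho^k$ on the boundary of the half-annulus

$$\{\operatorname{Re}w\ge0,\ q^{-k+1/2}\le|w|\le q^{-k-1/2}\}.$$

By Cauchy's estimate, $T^{(n)}_{lk}=\lim_{w\to q^{-k}}(1-q^kw)G_l(w)$ is $O(\rho^k)$, uniformly in $l$.

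The transform of $e_lP^n-\sum_kT^{(n)}_{lk}e_k$ extends analytically to the right half-plane. It is uniformly bounded on the imaginary axis and on the semicircles above, and hence everywhere there. By the Paley–Wiener theorem, this measure is supported in $(-\infty,0]$. Therefore

$$e_lP^nS=\sum_kT^{(n)}_{lk}e_k .$$

The same argument applies to (7), since $|(cw)_\infty/(-\beta w)_\infty|\le1$ on the right half-plane. It gives $\pi S=\sum_kv_ke_k$ for an absolutely summable row vector $v$.

*Step 4: reversal.* By (13), the matrix $T^{(n)}H=(e_lP^nf_k)_{l,k}$ is symmetric, and every entry of $Hv^\top$ equals $\omega$. The probability (1) is therefore

$$\omega^{-1}\,v\,T^{(n_1)}\cdots T^{(n_r)}H\,v^\top,$$

with all sums absolutely convergent. Use $T^{(n)}H=HT^{(n)\top}$ to move $H$ to the left, and then transpose. This reverses the order of $n_1,\dots,n_r$. □

## C. Proof of Lemma 1

Let $\hat\nu$ be the characteristic function of the noise. For any $M$, the Riemann–Lebesgue lemma gives $|\hat\nu|\le\phi^M$ outside a bounded interval. Counting the factors whose arguments lie outside it, we get

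$$\Big|\prod_{j<n}\hat\nu(\phi^ju)\Big|\le C_M\big(\phi^{nM}+(1+|u|)^{-M}\big). \tag{14}$$

Letting $n\to\infty$ shows that $\pi$ has bounded derivatives of all orders. By Jensen's inequality, $X_0$ has an exponential moment. Taylor's formula and the equivalence of norms on polynomials of degree $k$ give, for $0<h\le1$,

$$|\pi^{(k)}(x)|\le C_k\Big(h^{-k-1}\int_x^{x+h}\pi+h\Big).$$

The integral is $O(e^{-\delta|x|})$. Taking $h=e^{-\delta|x|/(k+2)}$ proves exponential decay.

Since $\ell_k$ has transform $w^km(w)$, we have $\ell_kP=\phi^k\ell_k$ and $\ell_k(r_j)=\delta_{kj}$. Thus $\eta=\mu-\sum_{k\le K}\mu(r_k)\ell_k$ has vanishing moments up to order $K$. Its Fourier transform lies in $L^2$ and is $O(|u|^{K+1})$.

The Fourier transform of $\eta P^n$ is $\hat\eta(\phi^nu)\prod_{j<n}\hat\nu(\phi^ju)$. Plancherel's theorem and (14) with $M=K+2$ give $\|\eta P^n\|_2=O(\phi^{n(K+1)})$. The measures $|\eta P^n|$ also have a uniformly bounded exponential moment. Splitting the integral $\eta P^nf$ at $|x|=n^2$ shows that it is $o(\phi^{nK})$. □
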